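# Memory Limits of Federated Temporal Difference Learning under Environment and Time-Varying Computation Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated temporal difference (TD) learning, $N$ agents fit a $d$-dimensional value function model to the mixture of their environments. The number of samples that an agent processes may change from round to round. We determine how much of this uneven computation can be turned into accuracy. The sample counts are revealed online, do not depend on the data, and lie in a known range whose endpoints have ratio $R$. The number of rounds is known and large. Our benchmark is the mean squared error attained by storing one vector per agent. We prove three results, for both I.I.D. and Markovian sampling with bounded random rewards. 1) Every algorithm that carries $o(Nd)$ bits of data-dependent memory between rounds loses, in the worst case, an asymptotic factor of at least
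$$c_R=\frac{(R-1)^2}{R\ln^2R},$$
however much it communicates. 2) Under standard boundedness, monotonicity and mixing assumptions, an algorithm that stores four vectors attains $c_R$ up to a lower-order term, so the constant is exact. The per-round normalization of the HFTD algorithm gives $(R+1)^2/(4R)$. 3) For $2\le c\le c_R/32$, reducing the factor to $c$ takes $Nd/c$ bits, up to logarithmic factors.

## 1 Introduction

Federated reinforcement learning lets agents pool their experience without exchanging trajectories. The agents typically differ in their environments and in their computing power, and the power available to one agent changes over time.

The paper *Finite-Time Analysis of Federated Temporal Difference Learning with Linear Function Approximation under Environment and Computation Heterogeneity*, cited below as [HFTD], treats these differences together. Agent $i$ processes $K_{i,t}$ samples in round $t$, and the target is the TD fixed point of the uniform mixture of the environments. To keep fast agents from dominating the mixture, the HFTD algorithm divides each agent's update by $K_{i,t}$.

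This normalization has a cost. The leading noise term in Theorem 1 of [HFTD] is governed by $\frac1N\sum_i1/K_{i,t}$, that is, by the agents that are slow in the current round. It stays large even when the agents take turns being slow and each of them collects many samples overall.

One can avoid the cost by keeping a separate running sum for every agent and normalizing at the end, but this takes $N$ times the memory. Two questions follow: 1) How far can the noise term be improved without per-agent memory? 2) How much memory does a further improvement require?

Our contributions are as follows. The model is specified in Section 4.

- **A lower bound for all algorithms.** For a large number of rounds, any algorithm with $o(Nd)$ bits of data-dependent memory has worst-case error at least $c_R-o(1)$ times the per-agent-memory benchmark. The algorithm may be nonlinear, biased and randomized, and it may see all raw samples of the current round.
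- **A weighting rule that attains the bound.** The rule weights a round by how much it reduces the uncertainty, on a logarithmic scale, about the agent's final sample count. Under Assumptions 1–3, we obtain a finite-time bound with leading constant $c_R$.
- **The trade-off between memory and error.** A factor $c\in[2,c_R/32]$ requires $\Omega(Nd/c)$ bits, even if each agent changes speed at most once. Under the same assumptions, a grouping rule matches this up to logarithmic factors in the memory.

Table 1: Worst-case factor in the leading error term

| Weighting rule | Stored $d$-vectors | Factor | Optimality |
|---|---|---|---|
| Per-round normalization, as in [HFTD] | $O(1)$ | $(R+1)^2/(4R)$ | Not optimal |
| Logarithmic weights (this paper) | $4$ | $c_R$ | Exact among $o(Nd)$-bit algorithms |
| Groups of size $G$ (this paper) | $O(\lceil N/G\rceil\log 2R)$ | $2G$ | Memory optimal up to logarithms if $G\le c_R/64$ |
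| One sum per agent | $N+4$ | $1$ | Benchmark |

## 2 Related Work

**Federated Temporal Difference Learning.** Building on single-agent analyses (Tsitsiklis & Van Roy, 1997; Bhandari et al., 2018), Khodadadian et al. (2022) proved linear speedup under Markovian sampling, and H. Wang et al. (2023) studied heterogeneous environments. Mangold et al. (2024) and F. Zhu et al. (2025) obtained sharper guarantees for the root of the averaged operator. These federated analyses give all agents the same number of local steps. The normalization in [HFTD] goes back to FedNova (J. Wang et al., 2020) and is also used in the critic of Y. Zhu & Gong (2025).

**Federated Learning with Uneven Computation.** Tyurin & Richtárik (2023) and Tyurin (2025) determine time complexities of stochastic optimization with fixed and time-varying speeds. Their method for heterogeneous data keeps one accumulator per worker, and their lower bounds do not limit memory. A quantity of the same form as our benchmark appears in Dorn et al. (2026). For irregular participation, Gu et al. (2021) and Jhunjhunwala et al. (2022) store a vector per client or per cluster, while S. Wang & Ji (2024) use only scalar weights. We know of no earlier result showing that time-varying computation makes per-agent memory statistically necessary, or identifying the best constant without it.

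**Estimation under Information Constraints.** Memory-limited estimation is studied by Shamir (2014) and Steinhardt & Duchi (2015). We use the van Trees method (Gill & Levit, 1995). The idea of combining it with a sub-Gaussian bound on the score retained by a short message is taken from Barnes et al. (2020). The underlying obstruction resembles the index problem in one-way communication (Kremer et al., 1999).

**Online Allocation and Variance Reduction.** Our weighting problem is related to one-way trading (El-Yaniv et al., 2001) and volume-weighted trading (Kakade et al., 2004), which have different objectives. The three-stage structure of our algorithm follows standard variance reduction (Frostig et al., 2015; Khamaru et al., 2021). The new element of the algorithm is its choice of weights.

## 3 Preliminaries

**TD Learning with Linear Function Approximation.** Fix a policy and a discount factor $\gamma\in[0,1)$. Agent $i$ has a Markov reward process on a common finite state space, with kernel $P_i$ and stationary distribution $\pi_i$. Rewards may be random. Given the states, they are independent, with a law that depends on the agent and the transition. For features $\phi(s)\in\mathbb R^d$ and a tuple $O=(s,r,s')$, the TD direction is
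$$g(\theta;O)=r\phi(s)-A(O)\theta,\qquad A(O)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^{\mathrm T}.$$

**The Mixture Environment.** Let $\mathbb E_i$ denote expectation over a stationary tuple of agent $i$. Put
$$\bar g(\theta)=\frac1N\sum_i\mathbb E_i\,g(\theta;O),\qquad \bar A=\frac1N\sum_i\mathbb E_iA(O).$$
As in [HFTD], the target $\theta^*$ solves $\bar g(\theta^*)=0$. Hence $\bar g(\theta)=-\bar A(\theta-\theta^*)$.

**Sampling.** Agent $i$ draws tuples $O_{i,1},O_{i,2},\dots$, independently of the other agents. Under *I.I.D. sampling* they are independent stationary tuples. Under *Markovian sampling* they are consecutive transitions of one trajectory. The asymptotic TD variance of agent $i$ is
$$\sigma_i^2=\lim_{n\to\infty}\frac1n\,\mathbb E\Big\|\bar A^{-1}\sum_{k=1}^n\big(g(\theta^*;O_{i,k})-\mathbb E_i\,g(\theta^*;O)\big)\Big\|^2,$$
computed from a stationary start in the sampling model at hand. We write $\sigma^2=\max_i\sigma_i^2$.

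## 4 Heterogeneous Federated TD Learning with Limited Memory

There are $T$ rounds. In round $t$, agent $i$ draws its next $K_{i,t}$ tuples, where
$$1\le K_-\le K_{i,t}\le K_+,\qquad R=K_+/K_->1.$$
The integers $T,K_-,K_+$ are known. The *schedule* $(K_{i,t})$ is fixed in advance, but $K_{i,t}$ is revealed only in round $t$. With $n_i=\sum_tK_{i,t}$, our benchmark is
$$\mathcal V=\frac{\sigma^2}{N^2}\sum_{i=1}^N\frac1{n_i}.\tag{1}$$

**Definition 1.** A *$B$-bit algorithm* keeps a state in $\{0,1\}^B$ between rounds. The new state is any function of the old state, all tuples of the current round, the schedule so far, and an unlimited shared random seed. In round $T$ it outputs $\hat\theta\in\mathbb R^d$ as a function of the same arguments.

The state comprises everything that the server and the agents remember about the data. Computation, communication within a round, and records of the schedule are free.

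To see the difficulty, consider estimating $\bar g(\theta)$ at a fixed $\theta$ under I.I.D. sampling. Give weight $w_{i,t}/N$ to the mean of agent $i$'s TD directions in round $t$. Unbiasedness for all environments requires $\sum_tw_{i,t}=1$ for every $i$, and agent $i$ contributes variance proportional to $\sum_tw_{i,t}^2/K_{i,t}$. The best choice is $w_{i,t}=K_{i,t}/n_i$, but $n_i$ is not yet known.

Per-round normalization gives all agents the same weight within a round. With $w_{i,t}=1/T$, Kantorovich's inequality bounds the loss by $(R+1)^2/(4R)$. This loss occurs when two halves of the agents alternate between $K_-$ and $K_+$ in opposite phase. On that schedule $\sum_i1/K_{i,t}$ is constant, so no other common weights do better.

Our rule tracks the largest and smallest final counts that are still possible. For a stage of $T'$ rounds, numbered $1,\dots,T'$, set
$$n^\pm_{i,t}=\sum_{t'\le t}K_{i,t'}+K_\pm(T'-t),\qquad 
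w_{i,t}=\frac1{\ln R}\left(\ln\frac{n^+_{i,t-1}}{n^-_{i,t-1}}-\ln\frac{n^+_{i,t}}{n^-_{i,t}}\right).\tag{2}$$
The ratio $n^+_{i,t}/n^-_{i,t}$ decreases from $R$ to $1$. The weights are therefore nonnegative and sum to one on every schedule.

Algorithm 1 uses (2) in its main stage. With $\lambda$ from Assumption 2 below, its parameters are
$$M=NTK_-,\quad W=\lceil T^{3/4}\rceil,\quad Q=\lceil16\lambda^{-2}\ln M\rceil,\quad T'=T-(4Q+2)W,\quad\alpha=\lambda/4.$$
The operation $\mathrm{Avg}[f]$ discards the tuples of $W$ rounds. It then averages $f$ over all agents and over each agent's first $K_-W$ tuples in the next $W$ rounds. We write $\Pi_H$ for projection onto the centered ball of radius $H$.

---

**Algorithm 1** Federated TD Learning with Logarithmic Weights

1. **Pilot.** Start from $\theta=0$ and repeat $Q$ times: $\theta\leftarrow\Pi_{1/\lambda}\big(\theta+\alpha\,\mathrm{Avg}[g(\theta;\cdot)]\big)$. Set $\theta_0=\theta$.
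2. **Main stage.** Discard $W$ rounds. In the next $T'$ rounds, give each tuple of agent $i$ in round $t$ the raw weight $w_{i,t}/K_{i,t}$. All other tuples have raw weight zero. Let $a_{i,k}$ be the mean of agent $i$'s raw weights with indices $k-W+1,\dots,k$. Over these $T'$ rounds and $W$ further rounds, accumulate
$$\hat g=\frac1N\sum_{i,k}a_{i,k}\,g(\theta_0;O_{i,k}).$$
3. **Correction.** Repeat $Q$ times: $\theta\leftarrow\Pi_{5/\lambda^2}\big(\theta+\alpha\hat g+\alpha\,\mathrm{Avg}[g(\theta;\cdot)-g(\theta_0;\cdot)]\big)$.
4. **Output** $\hat\theta=\theta$.

---

The moving average in Step 2 controls Markovian correlations. It depends only on the schedule so far. Stored vectors are rounded toward zero, with Euclidean error at most $M^{-4}$.

Two variants spend more memory on $\hat g$. Let $n_i'$ be agent $i$'s sample count in the $T'$ main rounds.

- **Grouped variant.** Split the agents into $\lceil N/G\rceil$ groups of size at most $G$. For each group and each $\nu\in\{2^jK_-T':0\le j\le\log_2R\}$, sum the first $\nu$ main-stage directions of every member. At the end, each group uses its largest $\nu$ not exceeding any member's $n_i'$. The corresponding tuples get $a_{i,k}=1/\nu$.
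- **Per-agent variant.** Keep one sum per agent over the $T'$ rounds and use $a_{i,k}=1/n_i'$.

We use the following standard assumptions.

**Assumption 1.** (**Boundedness**) $\|\phi(s)\|\le1$ and $|r|\le1$.

**Assumption 2.** (**Strong Monotonicity**) For a known $\lambda\in(0,1]$, we have $x^{\mathrm T}\bar Ax\ge\lambda\|x\|^2$ for all $x$.

**Assumption 3.** (**Geometric Mixing**) For some $\eta\ge1$ and $\rho\in(0,1)$, we have $\|P_i^k(s,\cdot)-\pi_i\|_{TV}\le\eta\rho^k$ for all $i,s,k$.

### 4.1 Lower Bound

**Theorem 1.** (**Limits of $B$-Bit Algorithms**) For every $R>1$ and $\delta\in(0,1)$ there is a $T_0(R,\delta)$ with the following property. Let $K_+/K_-=R$ and $T\ge dT_0$, let $N$, $\gamma$ and the sampling model be arbitrary, and put $b=B/(Nd)$. For every $B$-bit algorithm there are an instance and a schedule with values in $\{K_-,K_+\}$ such that
$$\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ \frac{(1-\delta)\,c_R}{\min\{1+2R^2b,\ 16+8c_Rb\}}\ \mathcal V.\tag{3}$$
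The instance has $2d$ states and random rewards in $\{-1,1\}$. It mixes in one step, satisfies Assumptions 1–3 with $\lambda=1/d$, and has $\sigma^2\ge d^2/4$. The bound with denominator $16+8c_Rb$ holds with a schedule in which each agent changes speed at most once.

**Remark 1.** Write $\mathcal V=\sigma^2/(N\bar n)$, where $\bar n$ is the harmonic mean of the $n_i$. By (3), the worst-case speedup over $\sigma^2/\bar n$ is at most $(16N/c_R+8B/d)/(1-\delta)$. When $c_R\ge N$, memory alone caps the speedup, whatever the number of agents.

**Remark 2.** In the hard instances, every agent's value function is exactly linear in the features, and the agents differ only slightly in their mean rewards. Taking $\gamma=0$ gives the same lower bound for federated linear regression.

### 4.2 Upper Bounds

**Theorem 2.** (**Convergence with I.I.D. or Markovian Sampling**) Under Assumptions 1–3 there is a constant $C=C(\lambda,\eta,\rho,R)$ such that, for $T\ge\max\{3,C\ln^4M\}$, every schedule and any initial states,
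$$\mathbb E\|\hat\theta-\theta^*\|^2\ \le\ c\,\mathcal V+\frac{C\ln M}{NK_-T^{5/4}}\tag{4}$$
holds with the following values.

- (a) For Algorithm 1, $c=c_R$, using $4$ stored vectors.
- (b) For the grouped variant, $c=2G$, using $\lceil N/G\rceil(1+\lfloor\log_2R\rfloor)+4$ vectors.
- (c) For the per-agent variant, $c=1$, using $N+4$ vectors.

Each vector occupies $O(d\log(RM/\lambda))$ bits.

**Remark 3.** In (a) and (c), the proof allows $\mathcal V$ to be replaced by the smaller quantity $N^{-2}\sum_i\sigma_i^2/n_i$.

**Remark 4.** If the schedule is known in advance, the weights in (c) can be applied with a single accumulator. If the environments are identical, the agents need not receive equal total weight at all. The barrier thus comes from environment heterogeneity and unpredictable computation together.

To compare the theorems, fix $d,\gamma,K_\pm,\eta,\rho$, a sampling model and $\lambda\le1/d$. Let $N,T\to\infty$ with $\ln^4N=o(T)$ and $\ln T=o(N)$. Say that a sequence of algorithms *attains the factor $c$* if its mean squared error is at most $c\mathcal V+o(1/(NT))$, uniformly over all schedules and all instances satisfying Assumptions 1–3.

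**Corollary 1.** (**Exact Constant**) The smallest factor attainable with $B=o(Nd)$ bits is $c_R$.

**Corollary 2.** (**Memory–Error Trade-off**) Let $2\le c\le c_R/32$. Attaining the factor $c$ requires $B\ge(1-o(1))Nd/(16c)$. It is possible with $B=O\big((Nd/c)\log R\,\log(RM/\lambda)\big)$.

### 4.3 Technical Differences of the Analysis

The usual van Trees argument correlates the estimation error with a sum of scores. We multiply each agent's scores by a function $\Lambda$ of its entire random schedule. At each time we then split $\Lambda$ into its current prediction and a remainder.

The remainders are centered and independent across agents, and they are revealed only after the data have passed through the memory. Their contribution is therefore proportional to $B$ rather than $Nd$. This reduces the analysis of arbitrary algorithms to a martingale problem for the speed of one agent.

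The exact constant comes from solving that problem. We construct a discrete analogue of (2) that loses the same factor on every two-speed schedule. We then find a random schedule under which its per-sample weights form a martingale.

## 5 Numerical Illustration

Table 2 evaluates the two closed-form factors. No experiments are involved. They are the squares of the arithmetic and logarithmic means of $K_-$ and $K_+$, each divided by $K_-K_+$.

Table 2: Leading error relative to per-agent memory

| $R$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Per-round normalization | 1.13 | 3.03 | 25.5 | 250.5 |
| Best possible with $o(Nd)$ bits | 1.04 | 1.53 | 4.62 | 20.9 |

For large $R$, better weights recover a factor of about $\frac14\ln^2R$. The remaining factor of about $R/\ln^2R$ can be recovered only with memory.

## 6 Conclusion and Future Work

For data-independent schedules in a known range, and a known large number of rounds, we have determined how far per-round normalization can be improved with sublinear memory. Its factor $(R+1)^2/(4R)$ can be lowered to $(R-1)^2/(R\ln^2R)$ and no further. At intermediate memory sizes, our upper and lower bounds on the memory differ by logarithmic factors. The exact factor as a function of $B/(Nd)$ remains open.

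## References

- [HFTD] Finite-time analysis of federated temporal difference learning with linear function approximation under environment and computation heterogeneity. Manuscript.
- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- Bhandari, Russo, Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
- Dorn et al. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.
- El-Yaniv, Fiat, Karp, Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.
- Frostig, Ge, Kakade, Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- Gill, Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
- Gu, Huang, Zhang, Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
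- Jhunjhunwala, Sharma, Nagarkatti, Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
- Kakade, Kearns, Mansour, Ortiz. Competitive algorithms for VWAP and limit order trading. EC, 2004.
- Khamaru, Pananjady, Ruan, Wainwright, Jordan. Is temporal difference learning optimal? An instance-dependent analysis. SIAM J. Math. Data Sci., 2021.
- Khodadadian, Sharma, Joshi, Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.
- Kremer, Nisan, Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
- Mangold et al. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114, 2024.
- Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- Steinhardt, Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
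- Tsitsiklis, Van Roy. An analysis of temporal-difference learning with function approximation. IEEE TAC, 1997.
- Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.
- Tyurin, Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
- H. Wang, Mitra, Hassani, Pappas, Anderson. Federated temporal difference learning with linear function approximation under environmental heterogeneity. 2023.
- J. Wang, Liu, Liang, Joshi, Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- S. Wang, Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.
- F. Zhu, Mitra, Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645, 2025.
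- Y. Zhu, Gong. Single-loop federated actor-critic across heterogeneous environments. AAAI, 2025.

## Appendix

Sections A and B prove Theorems 1 and 2. Section C proves the corollaries.

## A Proof of Theorem 1 (Lower Bound)

### A.1 Preliminaries

**The environments.** The states are the pairs $(l,z)\in[d]\times\{-1,1\}$, and $\phi(l,z)$ is $z$ times the $l$-th unit vector. The initial state and every next state are uniform and independent. Agent $i$ has a parameter $u_i\in[-\epsilon,\epsilon]^d$, where $\epsilon\le1/6$. Its reward at state $s$ lies in $\{-1,1\}$ and has mean $\phi(s)^{\mathrm T}u_i$, independently of the next state. Then
$$\bar A=I/d,\qquad\theta^*=\frac1N\sum_iu_i.$$

The direction $g(\theta^*;O)$ is the sum of $r\phi(s)$, $-\phi(s)\phi(s)^{\mathrm T}\theta^*$ and $\gamma\phi(s)\phi(s')^{\mathrm T}\theta^*$. In both sampling models, each of the first two terms forms an I.I.D. sequence, and the third forms a martingale difference sequence. After centering, the first has $L^2$ norm in $[\sqrt{1-\epsilon^2},1]$, and the others have $L^2$ norm at most $\epsilon$. The triangle inequality gives
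$$|\sigma_i/d-1|\le3\epsilon.\tag{5}$$
In particular, $\sigma^2\ge d^2/4$.

The following lemma is standard.

**Lemma 1.** Suppose that $\mathbb Ee^{\langle x,X\rangle}\le e^{\|x\|^2/2}$ for all $x$, and that $Y$ takes at most $2^B$ values. Then $\mathbb E\|\mathbb E[X\mid Y]\|^2\le2B$.

*Proof.* Let $x=\mathbb E[X\mid Y=y]$. By Jensen's inequality,
$$e^{\|x\|^2}\le\mathbb E[e^{\langle x,X\rangle}\mid Y=y]\le e^{\|x\|^2/2}/\mathbb P(Y=y).$$
Thus $\|x\|^2\le2\ln(1/\mathbb P(Y=y))$. Averaging over $y$ gives twice the entropy of $Y$, which is at most $2B\ln2$. □

### A.2 Reduction to the Speed of One Agent

Fix an integer $J$, a law for a speed sequence $v=(v_1,\dots,v_J)\in\{1,R\}^J$, and a function $\Lambda=\Lambda(v)\ge0$ with $\mathbb E\Lambda>0$. Put $\Lambda_j=\mathbb E[\Lambda\mid v_1,\dots,v_j]$ and
$$h=\mathbb E\frac1{\sum_jv_j},\qquad\mathcal I=\sum_j\mathbb E[v_j\Lambda_j^2],\qquad\Gamma_j=\max\ v_j\operatorname{Var}(\Lambda\mid v_1,\dots,v_j),\qquad\Gamma=\sum_j\Gamma_j.$$
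The maximum is over prefixes of positive probability.

**Lemma 2.** For every $\delta\in(0,1)$ there are $\epsilon$ and $T_0$, depending only on $\delta$ and these fixed objects, with the following property. If $T\ge dT_0$, then for every $B$-bit algorithm there are parameters $(u_i)$ and a schedule such that
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge(1-\delta)\,\frac{(\mathbb E\Lambda)^2}{h(\mathcal I+2b\Gamma)}\,\mathcal V.\tag{6}$$
In this schedule, each agent follows a sequence in the support of $v$, scaled by $K_-$, over $J$ consecutive blocks of rounds.

*Proof.* **The prior.** Split the rounds into $J$ consecutive blocks of length $L$ or $L+1$, where $L=\lfloor T/J\rfloor$. Give each agent an independent copy $(v_{ij})_j$ of $v$, and set $K_{i,t}=K_-v_{ij}$ in block $j$. Write $\Lambda^i$ and $\Lambda^i_j$ for agent $i$'s copies of $\Lambda$ and $\Lambda_j$. Its sample count $n_{ij}$ in block $j$ satisfies
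$$K_-Lv_{ij}\le n_{ij}\le K_-(L+1)v_{ij}.$$
Independently, draw all coordinates of all $u_i$ from the density $\epsilon^{-1}\cos^2(\pi x/(2\epsilon))$ on $[-\epsilon,\epsilon]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\epsilon^2$. For the rest of the proof, expectations include these draws.

We may assume that $\hat\theta\in[-\epsilon,\epsilon]^d$, since projection reduces the error. Let $\Delta=\hat\theta-\theta^*$.

**The scores.** Let $\Psi_{i0}$ be the gradient of the log prior density of $u_i$. For $j\ge1$, let
$$\Psi_{ij}=\sum\frac{r\phi(s)}{1+r\phi(s)^{\mathrm T}u_i},$$
where the sum is over agent $i$'s tuples in block $j$. Given the parameters, states and schedule, the summands are independent and centered. Each has one nonzero coordinate, of magnitude at most $\beta=1/(1-\epsilon)$.

Condition on the schedule, the states and the seed. Then $\sum_{j=0}^J\Psi_{ij}$ is the gradient in $u_i$ of the log joint density of parameters and rewards. For fixed rewards, the Jacobian of $\Delta$ in $u_i$ is $-I/N$. Integration by parts shows that $\langle\Delta,\sum_{j=0}^J\Psi_{ij}\rangle$ has conditional mean $d/N$. Multiplying by $\Lambda^i$ and summing gives
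$$\mathbb E\Big\langle\Delta,\ \sum_i\sum_{j=0}^J\Lambda^i\Psi_{ij}\Big\rangle=d\,\mathbb E\Lambda.\tag{7}$$

**Passing through the memory.** Let $D_j$ denote the rewards in block $j$. Let $\mathcal F_j$ be generated by:

- the parameters and the seed;
- the states in every agent's entire infinite sequence of tuples;
- the speeds in blocks $1,\dots,j$;
- the rewards $D_1,\dots,D_{j-1}$.

For $j<J$, let $Y_j$ be the memory state at the end of block $j$, and set $\widehat\Psi_{ij}=\mathbb E[\Psi_{ij}\mid\mathcal F_j,Y_j]$. Set $\widehat\Psi_{iJ}=0$.

Given $\mathcal F_j$, both $\Psi_{ij}$ and $Y_j$ are functions of $D_j$, and the later speeds and rewards are independent of $D_j$. Conditioning additionally on those speeds and rewards therefore leaves $\widehat\Psi_{ij}$ unchanged. Together with $\mathcal F_j$ and $Y_j$, they determine $\Delta$ and $\Lambda^i-\Lambda^i_j$. Hence
$$\mathbb E\big[(\Lambda^i-\Lambda^i_j)\langle\Delta,\Psi_{ij}\rangle\big]=\mathbb E\big[(\Lambda^i-\Lambda^i_j)\langle\Delta,\widehat\Psi_{ij}\rangle\big].$$
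For $j=J$ both sides vanish. Thus (7) becomes $\mathbb E\langle\Delta,Z\rangle=d\,\mathbb E\Lambda$, where
$$Z=\sum_i\Lambda^i\Psi_{i0}+\sum_{j=1}^J\sum_i\Big(\Lambda^i_j\Psi_{ij}+(\Lambda^i-\Lambda^i_j)\widehat\Psi_{ij}\Big).$$

**Orthogonality.** Given the parameters, seed, states and full schedule, the prior term is fixed and the $J$ block terms are martingale differences. These $J+1$ terms are therefore orthogonal.

Within block $j$, the numbers $\Lambda^i-\Lambda^i_j$ are independent and centered given $(\mathcal F_j,D_j)$. Denote their conditional variances by $V_{ij}$. The vectors $\Psi_{ij}$ are independent and centered given $\mathcal F_j$. The prior scores are independent, centered, and independent of the speeds. All cross terms vanish, and
$$\mathbb E\|Z\|^2=\frac{Nd\pi^2}{\epsilon^2}\mathbb E\Lambda^2+\sum_{i,j}\mathbb E\big[(\Lambda^i_j)^2\|\Psi_{ij}\|^2\big]+\sum_{i,j}\mathbb E\big[V_{ij}\|\widehat\Psi_{ij}\|^2\big].\tag{8}$$
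The middle term is at most $N\beta^2K_-(L+1)\mathcal I$.

**Bounding the memory term.** Fix $j<J$. Let $n_{ijl}$ count the tuples of agent $i$ in block $j$ whose first state has index $l$. Put
$$X_{il}=\frac{(\Psi_{ij})_l}{\beta\sqrt{n_{ijl}}},\qquad\widehat X_{il}=\mathbb E[X_{il}\mid\mathcal F_j,Y_j],$$
with $X_{il}=0$ if $n_{ijl}=0$. Given $\mathcal F_j$, independence and Hoeffding's lemma show that $X=(X_{il})$ satisfies the hypothesis of Lemma 1. Hence $\sum_{i,l}\mathbb E\widehat X_{il}^2\le2B$. Jensen's inequality also gives $\mathbb E[\widehat X_{il}^2\mid\mathcal F_j]\le1$.

The counts are $\mathcal F_j$-measurable. Given the schedule, $n_{ijl}$ is binomial with parameters $n_{ij}\ge L$ and $1/d$. Therefore
$$\sum_i\mathbb E\frac{\|\widehat\Psi_{ij}\|^2}{\beta^2n_{ij}}=\sum_{i,l}\mathbb E\Big[\frac{n_{ijl}}{n_{ij}}\widehat X_{il}^2\Big]\le\frac{2B}d+\sum_{i,l}\mathbb E\Big|\frac{n_{ijl}}{n_{ij}}-\frac1d\Big|\le N\Big(2b+\sqrt{d/L}\Big).$$
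Since $V_{ij}n_{ij}\le K_-(L+1)\Gamma_j$, equation (8) yields
$$\mathbb E\|Z\|^2\le N\beta^2K_-(L+1)\,(\mathcal I+2b\Gamma+\xi),\qquad\xi=\Gamma\sqrt{\frac dL}+\frac{\pi^2\,\mathbb E\Lambda^2}{\epsilon^2}\cdot\frac dL.$$

**Conclusion.** Cauchy–Schwarz gives $\mathbb E\|\Delta\|^2\ge d^2(\mathbb E\Lambda)^2/\mathbb E\|Z\|^2$. By (1) and (5), $\mathbb E\mathcal V\le(1+3\epsilon)^2d^2h/(NK_-L)$. Consequently,
$$\frac{\mathbb E\|\Delta\|^2}{\mathbb E\mathcal V}\ge\frac{(1-\epsilon)^2}{(1+3\epsilon)^2}\cdot\frac L{L+1}\cdot\frac{(\mathbb E\Lambda)^2}{h(\mathcal I+2b\Gamma+\xi)}.$$
Choose $\epsilon$ small, and then $T_0$ so large that $1/L$ and $\xi/\mathcal I$ are small. These choices do not depend on $N$, $d$ or $B$. Some realization of the parameters and schedule has a ratio at least as large as the ratio of expectations, which proves (6). □

### A.3 A Schedule That Gives the Exact Constant

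Define
$$S_y=J+(R-1)y\quad(0\le y\le J),\qquad\omega_y=\frac1{\sqrt{S_{y-1}S_y}}\quad(1\le y\le J),\qquad\Omega=\sum_y\omega_y.$$
Then
$$\frac1J>\omega_1>\dots>\omega_J>\frac1{RJ},\qquad\omega_y^2=\frac1{R-1}\Big(\frac1{S_{y-1}}-\frac1{S_y}\Big).\tag{9}$$

Process a speed sequence from left to right. A fast block ($v_j=R$) takes the largest unused $\omega_y$, and a slow block ($v_j=1$) takes the smallest unused one. Let $x_j$ be the value taken by block $j$, divided by $v_j$.

Every $\omega_y$ is used once, so $\sum_jv_jx_j=\Omega$. If there are $y$ fast blocks in total, then $\sum_jv_j=S_y$. Telescoping with (9) gives
$$\sum_jv_jx_j^2=\frac1{R-1}\left[\frac1R\Big(\frac1J-\frac1{S_y}\Big)+\frac1{S_y}-\frac1{RJ}\right]=\frac1{R\sum_jv_j}.\tag{10}$$

We now choose a law for $v$ that makes $(x_j)$ a martingale. By (9), every value of $x$ at a fast block is smaller than every value at a slow block. Thus, for $j<J$:

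- After a slow block, another slow block increases $x$, and a fast block decreases it.
- After a fast block, another fast block decreases $x$, and a slow block increases it.

In both cases $x_j$ lies strictly between the two possible values of $x_{j+1}$. Set $v_1=1$, and choose each conditional probability so that $\mathbb E[x_{j+1}\mid v_1,\dots,v_j]=x_j$.

Take $\Lambda=x_J$. Then $\Lambda_j=x_j$ and $\mathbb E\Lambda=x_1=\omega_J$. By (10), $\mathcal I=h/R$. By the martingale property,
$$\Omega\,\mathbb E\Lambda=\sum_j\mathbb E[v_jx_j\Lambda]=\sum_j\mathbb E[v_jx_j^2]=\mathcal I.$$
It follows that $(\mathbb E\Lambda)^2/(h\mathcal I)=1/(R\Omega^2)$.

Since $0\le\Lambda\le\omega_1$, we have $v_j\operatorname{Var}(\Lambda\mid v_1,\dots,v_j)\le\omega_1v_jx_j\le\omega_1^2$. Hence $\Gamma\le1/J$. Also $\mathcal I=\Omega\omega_J\ge J\omega_J^2\ge1/(R^2J)$. Therefore
$$\frac{(\mathbb E\Lambda)^2}{h(\mathcal I+2b\Gamma)}\ge\frac1{R\Omega^2}\cdot\frac1{1+2R^2b}.\tag{11}$$
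As $J\to\infty$,
$$\Omega\to\int_0^1\frac{dx}{1+(R-1)x}=\frac{\ln R}{R-1},\qquad\text{so}\qquad\frac1{R\Omega^2}\to c_R.$$

### A.4 A Schedule with One Change of Speed

Let $\ell=1+\ln R$ and $p=\ell^2/R$. The inequalities $1-1/R\le\ln R\le R-1$ imply
$$\frac\ell{2R}\le\frac{\ln R}{R-1}\le\frac\ell R,\qquad\text{and hence}\qquad p\le\frac4{c_R}.\tag{12}$$

Suppose that $p<1$. With probability $p$, let every block be slow. Otherwise, draw $U$ uniformly from $(0,1/\ell)$ and let exactly the last $\lceil JU\rceil$ blocks be fast. Let $\Lambda$ be the indicator that every block is slow, so that $\mathbb E\Lambda=p$.

The first $j$ blocks are all slow with probability
$$q_j=p+(1-p)\min\{1,\ell(1-j/J)\}.$$
On that event $\Lambda_j=p/q_j$, and outside it $\Lambda=0$. Hence
$$\mathcal I=p^2\sum_j\frac1{q_j},\qquad\Gamma\le p\sum_j\frac1{q_j}.$$
By (12),
$$Jh\le p+\mathbb E\frac1{1+(R-1)U}\le p+\frac{\ell\ln R}{R-1}\le2p.$$
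Moreover, since $p\ge1/R$,
$$\limsup_{J\to\infty}\frac1J\sum_j\frac1{q_j}\le\int_0^1\frac{dx}{\max\{p,\min(1,\ell x)\}}=1+\frac{\ln(1/p)}\ell<2.$$
For a sufficiently large $J$, depending only on $R$, we obtain
$$\frac{(\mathbb E\Lambda)^2}{h(\mathcal I+2b\Gamma)}\ge\frac1{4(p+2b)}\ge\frac{c_R}{16+8c_Rb}.\tag{13}$$

If $p\ge1$, take $J=1$, $v_1=1$ and $\Lambda=1$. The left side of (13) then equals $1$, so (13) still holds.

### A.5 Final Results

Choose $J$ in (11) so that $1/(R\Omega^2)\ge(1-\delta/2)c_R$. Apply Lemma 2 with $\delta/2$ to each of the two laws, and let $T_0$ be the larger of the two thresholds. Neither law depends on $N$, $d$ or $B$. The stronger of (11) and (13) gives (3). □

## B Proof of Theorem 2 (Upper Bounds)

Below, $C$ denotes constants depending only on $\lambda,\eta,\rho,R$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Put
$$\zeta=(NK_-W)^{-1/2},\qquad\varepsilon_T=\frac{R(T-T')}T\le\frac{C\ln M}{T^{1/4}}.$$
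With a large enough constant in the condition on $T$, we have $\varepsilon_T\le1/2$ and $N\eta\rho^W\le M^{-3}$, and $\zeta$ is below any prescribed constant. Also $n_i'\ge n_i-K_+(T-T')\ge(1-\varepsilon_T)n_i$.

All stored vectors have norm $O(RM/\lambda^2)$, and $d\lambda\le\operatorname{tr}\bar A\le2$. This gives the stated number of bits. Rounding changes any computed average by at most $NTM^{-4}\le M^{-3}$.

### B.1 Bounding the Weights

**Lemma 3.** On every schedule, the weights (2) satisfy $\sum_tw_{i,t}^2/K_{i,t}\le c_R/n_i'$.

*Proof.* Drop the index $i$. Let $D=K_+-K_-$ and write $K_t=p_tK_-+(1-p_t)K_+$. Then
$$n^+_{t-1}-n^+_t=p_tD,\qquad n^-_t-n^-_{t-1}=(1-p_t)D.$$
The inequality between the geometric and logarithmic means says that $\ln^2(x/y)\le(x-y)(1/y-1/x)$. Apply it to both terms of $w_t\ln R=\ln(n^+_{t-1}/n^+_t)+\ln(n^-_t/n^-_{t-1})$ to get
$$w_t\ln R\le\sqrt{p_tK_-}\sqrt{\frac D{K_-}\Big(\frac1{n^+_t}-\frac1{n^+_{t-1}}\Big)}+\sqrt{(1-p_t)K_+}\sqrt{\frac D{K_+}\Big(\frac1{n^-_{t-1}}-\frac1{n^-_t}\Big)}.$$
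Now use Cauchy–Schwarz, divide by $K_t$ and sum over $t$. Since $n_0^\pm=K_\pm T'$ and $n^\pm_{T'}=n'$,
$$\ln^2R\sum_t\frac{w_t^2}{K_t}\le\frac D{K_-}\Big(\frac1{n'}-\frac1{K_+T'}\Big)+\frac D{K_+}\Big(\frac1{K_-T'}-\frac1{n'}\Big)=\frac{(R-1)^2}{Rn'}.\qquad\square$$

Extend $a_i=(a_{i,k})_k$ by zero to all integers, and let $\nabla a_i$ be its sequence of first differences. In all three variants the weights are nonnegative, depend only on the schedule, and sum to one for each agent. We claim that
$$\sum_i\|a_i\|^2\le c\sum_i\frac1{n_i'},\qquad\|a_i\|^2\le\frac C{K_-T},\qquad\|\nabla a_i\|^2\le\frac C{K_-T^2}.\tag{14}$$

In (a), the raw weights have squared norm at most $c_R/n_i'$ by Lemma 3. A moving average does not increase this norm, and its first differences have norm at most $2/W$ times this norm.

In (b) and (c), $a_i$ is constant on $\nu\ge K_-T'$ consecutive indices, so $\|a_i\|^2=1/\nu$ and $\|\nabla a_i\|^2=2/\nu^2$. In (c), $\nu=n_i'$. In (b), $\nu$ exceeds half of the smallest $n_i'$ in the group. The group therefore contributes at most $2G/\min n_i'\le2G\sum1/n_i'$, with minimum and sum taken over its members. This proves (14).

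### B.2 Bounding the Sampling Error

**Lemma 4.** Let $\mathcal F$ be generated by the tuples up to round $t_0$. Let $f$ be an $\mathcal F$-measurable vector-valued function of a tuple, with $\sup\|f\|\le F$. Let deterministic weights $a_{i,k}\ge0$ sum to one for each $i$ and be supported after round $t_0+W$. Then
$$Z_f=\frac1N\sum_{i,k}a_{i,k}\big(f(O_{i,k})-\mathbb E_if\big)$$
satisfies
$$\mathbb E[\|Z_f\|^2\mid\mathcal F]\le CF^2\Big(\frac1{N^2}\sum_i\|a_i\|^2+M^{-3}\Big).\tag{15}$$
For $f=\bar A^{-1}g(\theta^*;\cdot)$,
$$\mathbb E\|Z_f\|^2\le\frac1{N^2}\sum_i\big(\sigma_i^2\|a_i\|^2+C\|\nabla a_i\|^2\big)+CM^{-3}.\tag{16}$$

*Proof.* Each agent draws at least $W$ tuples in the intervening rounds. Given $\mathcal F$, the joint law of the later tuples is thus within total variation $N\eta\rho^W\le M^{-3}$ of independent stationary sequences. Since $\|Z_f\|\le2F$, passing to that law costs at most $4F^2M^{-3}$.

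Under stationarity, cross terms between agents vanish. Let $r_i(l)$ be the expected inner product of two centered values of $f$ at lag $l$. Assumption 3 gives $|r_i(l)|\le CF^2\rho^{|l|}$. The second moment is
$$\frac1{N^2}\sum_i\sum_{l\in\mathbb Z}r_i(l)\sum_ka_{i,k}a_{i,k+l}.$$
The inner sum lies in $[0,\|a_i\|^2]$, which proves (15). It differs from $\|a_i\|^2$ by
$$\tfrac12\sum_k(a_{i,k+l}-a_{i,k})^2\le\tfrac12l^2\|\nabla a_i\|^2.$$
For the function in (16), we have $F\le C$ and $\sum_lr_i(l)=\sigma_i^2$. Since $\sum_ll^2\rho^{|l|}<\infty$, (16) follows. □

In particular, each call to $\mathrm{Avg}[f]$ has conditional root mean square sampling error at most $CF\zeta$.

### B.3 Progress in the Three Stages

Since $\|\bar A\|\le2$ and $\alpha=\lambda/4$,
$$\|I-\alpha\bar A\|\le\sqrt{1-2\alpha\lambda+4\alpha^2}\le1-\lambda^2/8.$$

**Pilot.** The projection ball contains $\theta^*$, and $\|g(\theta;O)\|\le3/\lambda$ on that ball. Each iteration multiplies the $L^2$ error by at most $1-\lambda^2/8$ and adds at most $C\zeta$. Hence $\|\theta_0-\theta^*\|_{L^2}\le C\zeta$.

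**Main stage.** Define
$$\theta^\dagger=\theta_0+\bar A^{-1}\hat g=\theta^*+\bar A^{-1}\big(\hat g-\bar g(\theta_0)\big),\qquad\mathcal E=\frac1{N^2}\sum_i\sigma_i^2\|a_i\|^2.$$
Then $\|\theta^\dagger\|\le5/\lambda^2$, and $\mathcal E\le C/M$ by (14). Write $g(\theta_0;O)=g(\theta^*;O)-A(O)(\theta_0-\theta^*)$. Apply (16) to the first part and (15) to the second. With (14), this gives
$$\|\theta^\dagger-\theta^*\|_{L^2}\le\sqrt{\mathcal E}+\frac C{\sqrt{MT}}+\frac{C\zeta}{\sqrt M}.\tag{17}$$
Since $M^{-1/2}\le\zeta$, it follows that $\|\theta^\dagger-\theta_0\|_{L^2}\le C\zeta$.

**Correction.** Without sampling error, the direction in Step 3 is $\hat g-\bar A(\theta-\theta_0)=-\bar A(\theta-\theta^\dagger)$. The function being averaged is bounded by $2\|\theta-\theta^\dagger\|+2\|\theta^\dagger-\theta_0\|$. Let $e_j$ be the $L^2$ distance from the $j$-th iterate to $\theta^\dagger$. The projection ball contains $\theta^\dagger$, so (15) gives
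$$e_{j+1}\le(1-\lambda^2/8+C\zeta)e_j+C\zeta^2\le(1-\lambda^2/16)e_j+C\zeta^2.$$
By the choice of $Q$,
$$\|\hat\theta-\theta^\dagger\|_{L^2}\le C/M+C\zeta^2\le C\zeta^2.\tag{18}$$

### B.4 Final Results

Because $M\ge T$, we have $\zeta^2\le T^{1/4}/M\le M^{-1/2}T^{-1/4}$. Adding (17) and (18) gives
$$\|\hat\theta-\theta^*\|_{L^2}\le\sqrt{\mathcal E}+CM^{-1/2}T^{-1/4}.$$
Squaring and using $\mathcal E\le C/M$ yields
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\mathcal E+\frac C{MT^{1/4}}.$$
By (14) and $n_i'\ge(1-\varepsilon_T)n_i$, we have $(1-\varepsilon_T)\mathcal E\le c\mathcal V$. Hence $\mathcal E\le c\mathcal V+C\varepsilon_T/M$, which proves (4). In (a) and (c), the inequality $\|a_i\|^2\le c/n_i'$ holds for each agent separately, which proves Remark 3. □

## C Proof of Corollaries 1 and 2

In the stated limit, the condition of Theorem 2 eventually holds, its remainder is $o(1/(NT))$, and each stored vector takes $o(Nd)$ bits. Part (a) gives the upper bound in Corollary 1. Part (b), with $G=\lfloor c/2\rfloor$, gives the upper bound in Corollary 2.

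The instances of Theorem 1 satisfy $\mathcal V\ge d^2/(4NTK_+)$. On them, an additive term $o(1/(NT))$ is $o(\mathcal V)$. If $b\to0$, then (3) forces $c\ge(1-\delta)c_R$ for every $\delta>0$. This proves Corollary 1.

For any algorithms attaining $c$, inequality (3) also gives $c\,(16+8c_Rb)\ge(1-o(1))c_R$. When $c\le c_R/32$, this implies $b\ge(1-o(1))/(16c)$, which proves Corollary 2. □
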